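# EXACT ALGORITHMS FOR ADJUSTABLE ROBUST $p$-CENTER LOCATION ON A TREE WITH LIMITED RELOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the adjustable robust $p$-center problem on a tree, in which each facility may travel a limited distance after the data are revealed, and $p$ is part of the input. For listed scenarios, the absolute and deviation versions are solved exactly in polynomial time. The algorithm also minimizes the worst single-period value over an explicit scenario tree, or over an endless sequence of reversible scenario changes. In the latter case, an optimal policy needs no memory. For interval weights, known lengths and facilities at vertices, the two-stage problem is solved in polynomial time by means of a Hall-type theorem for subtrees. If the relocation time is added to the objective instead of being limited, the best polynomial time approximation ratio for listed scenarios is exactly 2, unless P = NP.

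**Keywords:** Discrete optimization, robust optimization, location problem, eternal domination

## 1. Introduction

Few discrete optimization problems stay polynomially solvable when a solution must perform well in many scenarios [13]. Allowing the solution to be revised afterwards [2, 14] adds a third level of optimization. Shigeno [18] proposed a discrete model of this kind, based on an exchange cost, and solved it for the 1-median problem on a tree. That paper leaves other applications, in particular center location, for future work. Its algorithm scans the possible positions of the single facility, which is not feasible for many facilities.

Without relocation, the $p$-center problem on a tree is well understood. Kariv and Hakimi [11] gave a polynomial time algorithm, Shier [17] gave a min-max theorem, and Averbakh and Berman [1] treated minmax regret with interval weights. Relocation can make the problem much harder. Deng, Li and Rabani [8] showed that, in a general metric with prescribed sites and a limit on each move, the problem with three periods has no finite approximation ratio unless P = NP.

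The closest positive results concern guarding games. Cohen, Mc Inerney, Nisse and Pérennes [6] solved the spy game on trees by linear programming. They showed that the positions of the guards need only depend on the current position of the spy. Their guards cross one edge per round. The related eternal domination game [10] has been solved on trees [12] and interval graphs [15]. Its version with moves of length $k$ [7] has been solved on trees for $k=2$ [5]. Longer moves let a facility pass from one branch to another in a single step, so different branches compete for the same facilities.

The purpose of this paper is to show that limited relocation on a tree is tractable for any number of facilities and any length of move. Vertex weights are nonnegative throughout. We prove the following.

1. With listed scenarios, each having its own weights, service lengths and travel times, the absolute and deviation problems are polynomially solvable. So is the problem of minimizing the worst single-period value on an explicit scenario tree (Theorem 3.2).
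2. If scenarios change forever along the edges of an undirected graph, with the same travel limit in both directions, a memoryless policy is optimal and can be found in polynomial time (Theorem 3.3).
3. With interval weights, known lengths and facilities at vertices, the two-stage problems are polynomially solvable (Theorem 3.4).
4. If the relocation time is added to the objective, the two-stage problems with listed scenarios have a 2-approximation, and every smaller constant ratio is NP-hard (Theorem 3.5).

Results 1 and 2 and the approximation in 4 come from one greedy algorithm, which constructs any finite system of mutually reachable covering configurations (Theorem 3.1). It also solves eternal distance-$k$ domination, with guards allowed to share vertices, for every $k$ on all dually chordal graphs. These include the strongly chordal graphs, and hence trees and interval graphs.

## 2. Adjustable Robust Optimization

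We recall the model of [18]. Let $S$ be a set of scenarios, $D^s$ the data of scenario $s$, and $f(Y,D^s)$ the cost of a solution $Y$. A solution $X$ is chosen first. Once $s$ is known, $X$ may be replaced by $Y$ at an exchange cost $C^s(X,Y)$. The problem is

$$\min_X Z(X),\qquad Z(X)=\max_{s\in S}\ \min_Y\ \bigl(f(Y,D^s)-o^s+C^s(X,Y)\bigr).$$

The *absolute* problem $(\mathrm{ARO})_A$ has $o^s=0$. The *deviation*, or minmax regret, problem $(\mathrm{ARO})_D$ has $o^s=\min_Y f(Y,D^s)$. We treat both at once.

## 3. Adjustable Robust $p$-center Location on a Tree

### 3.1. Problem formulation

Let $G=(V,T)$ be a tree. A *location* is any point of $G$ in the *continuous version*, and any vertex in the *vertex version*. We also write $G$ for the set of locations. Results apply to both versions unless stated otherwise.

A scenario $s$ specifies nonnegative vertex weights $w^s$, positive edge lengths $d^s$, positive edge travel times $c^s$, and a limit $\beta^s\ge0$. All are integers. Path lengths are denoted by $d^s(x,y)$ and $c^s(x,y)$. As in [18], an inner point divides its edge in the same ratio under all these length functions.

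A *configuration* is a multiset of $p$ locations, whose members are called *facilities*. We assume $p\le |V|$, since $|V|$ facilities already give value zero. For a multiset $X$, let $X(W)$ be the number of its members in $W$. The service cost and the relocation time are

$$f(Y,D^s)=\max_{v\in V}\min_{y\in Y}w^s(v)d^s(v,y),\qquad \tau^s(X,Y)=\min_{\pi}\max_{x\in X}c^s(x,\pi(x)),$$

where $\pi$ ranges over the bijections from $X$ to $Y$. Under *limited relocation*, $C^s(X,Y)$ is zero if $\tau^s(X,Y)\le\beta^s$ and infinite otherwise. We use this exchange cost until Section 3.5.

It is convenient to solve a more general feasibility problem. A *subtree* is a nonempty closed connected set of points in the continuous version, and the vertex set of a connected subgraph in the vertex version. Let $H=(J,E)$ be a finite simple graph, whose nodes are called *situations*. The following data are given.

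- Each situation $i$ has a finite family $\mathcal K_i$ of subtrees, called *targets*.
- For adjacent $i,j$ and each location $x$, there is a subtree $R_{ij}(x)$ containing $x$, called a *range*. The ranges satisfy
$$y\in R_{ij}(x)\iff x\in R_{ji}(y).\tag{3.1}$$

Configurations $X$ at $i$ and $Y$ at $j$ are *compatible* if some bijection $\pi:X\to Y$ satisfies $\pi(x)\in R_{ij}(x)$ for all $x\in X$. A *plan* assigns to each $i$ a configuration meeting every target in $\mathcal K_i$, so that adjacent situations receive compatible configurations.

To decide whether $\min_X Z(X)\le\lambda$ for $\lambda\ge0$, let $H$ be a star with center $0$ and leaf set $S$. The center has no targets, and

$$\mathcal K_s=\bigl\{\{y\mid w^s(v)d^s(v,y)\le\lambda+o^s\}\ \big|\ v\in V\bigr\},\qquad R_{0s}(x)=R_{s0}(x)=\{y\mid c^s(x,y)\le\beta^s\}.\tag{3.2}$$

The answer is yes exactly when a plan exists.

### 3.2. Algorithm

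Root $G$ at a vertex, and measure depth with unit edge lengths. Let $G_z$ be the set of descendants of a location $z$, including $z$. Every subtree $K$ has a unique location $\operatorname{top}(K)$ nearest to the root, and $K\subseteq G_{\operatorname{top}(K)}$. A subtree meeting both $G_z$ and its complement contains $z$.

A set $L$ is a *lower set* if $G_z\subseteq L$ for all $z\in L$. We write $X\preceq X^*$ if $X(L)\le X^*(L)$ for every lower set $L$.

**Lemma 3.1** *Let $X\preceq X^*$, and let $W$ be a subtree with top $z$ such that $X(W)<X^*(W)$. Then $X(L)<X^*(L)$ for every lower set $L$ that contains $z$ and contains no facility of $X$ at a proper ancestor of $z$.*

**Proof.** Let $x$ be a facility of $X$ in $L\setminus W$. Then $G_x\cap W=\emptyset$. Indeed, otherwise the connectedness of $W$ would give $W\subseteq G_x\setminus\{x\}$, and $x$ would be a proper ancestor of $z$. The union $L'$ of these sets $G_x$ is therefore a lower set contained in $L\setminus W$. Since $W\subseteq L$,
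$$X(L)=X(W)+X(L')<X^*(W)+X^*(L')\le X^*(L).\qquad\square$$

As in the classical covering algorithm [11], we open a facility only when necessary, and as near to the root as possible. Here each new facility also requests a partner in every adjacent situation.

A *request* is a pair $(i,K)$ of a situation and a subtree. It either represents a target of $i$ or is issued by a facility of an adjacent situation. For each ordered pair $(j,i)$ of adjacent situations we keep a matching $\mu_{ji}$. To each facility $y$ of $X_j$ whose request to $i$ has been processed, it assigns a distinct facility of $X_i$ in $R_{ji}(y)$. The matchings $\mu_{ji}$ and $\mu_{ij}$ are kept independently.

A1: let all $X_i$ and $\mu_{ji}$ be empty, and create a request $(i,K)$ for each $i\in J$ and $K\in\mathcal K_i$.
A2: **while** some request is pending **do**
A3: &emsp;remove a pending request $(i,K)$ for which $z=\operatorname{top}(K)$ is deepest.
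A4: &emsp;**if** it represents a target and $X_i(K)>0$ **then** go to A2.
A5: &emsp;**if** it was issued by $y\in X_j$ and an augmenting path extends $\mu_{ji}$ to $y$ **then** augment and go to A2.
A6: &emsp;**if** $|X_i|=p$ **then** stop and report that there is no plan.
A7: &emsp;add a facility $x$ at $z$ to $X_i$; if the request was issued by $y\in X_j$, set $\mu_{ji}(y)=x$.
A8: &emsp;let $x$ issue the request $(h,R_{ih}(z))$ for each neighbor $h$ of $i$.
A9: **end**
A10: add facilities at the root until each $X_i$ has $p$ members.

A range created in Line A8 contains $z$, so its top is no deeper than $z$. Hence the depths selected in Line A3 never increase. When a request with top $z$ is selected, two properties follow.

- **(P1)** All existing facilities, and the tops of all processed requests, are at least as deep as $z$.
- **(P2)** Every existing request whose top is a proper descendant of $z$ has been processed.

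We compare the algorithm with an object more general than a plan. A *closed system* consists of nonempty, possibly infinite, families $\mathcal X_i$ of configurations with two properties. Each member of $\mathcal X_i$ meets all targets of $i$. For each neighbor $j$ of $i$, it is also compatible with some member of $\mathcal X_j$.

**Lemma 3.2** *If a closed system exists, the algorithm does not stop in Line A6.*

**Proof.** We show that, throughout the loop,
$$X_i\preceq X^*\quad\text{for all }i\in J\text{ and }X^*\in\mathcal X_i.\tag{3.3}$$
This holds initially. Suppose that it holds when a request $(i,K)$ with top $z$ reaches Line A6, and let $X^*\in\mathcal X_i$. It suffices to find a subtree $W$ with top $z$ and $X_i(W)<X^*(W)$. Then (P1) and Lemma 3.1 give $X_i(L)<X^*(L)$ for all lower sets $L$ containing $z$. In particular $|X_i|<p$, and Line A7 preserves (3.3).

If $K$ is a target, take $W=K$.

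Suppose that the request was issued by $y\in X_j$. Let $P$ consist of $y$ and the facilities of $X_j$ reachable from $y$ by alternating paths with respect to $\mu_{ji}$. Let $U$ be the set of their locations, and put
$$B=\bigcup_{u\in U}R_{ji}(u),\qquad L=\bigcup_{u\in U}G_u,\qquad W=B\cup L.$$
Since there is no augmenting path,
$$X_i(B)=|P|-1.\tag{3.4}$$
Consecutive ranges along an alternating path share a facility, so $B$ is a subtree containing $z$. Its top is the top of one of these ranges, and thus equals $z$ by (P1). As $U\subseteq B$, the set $W$ is also a subtree with top $z$.

We first use the matching in the opposite direction. Let $x$ be a facility of $X_i$ in $L\setminus B$, say $x\in G_u$ with $u\in U$. By (3.1), the subtree $R_{ij}(x)$ avoids $U$. It contains $x$, so it lies in $G_u\setminus U$. Its top is therefore a proper descendant of $z$. By (P2), $\mu_{ij}(x)$ is defined, and it lies in $L\setminus U$. Since $\mu_{ij}$ is injective and the members of $P$ lie in $U$,
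$$X_j(L)\ge |P|+X_i(L\setminus B).\tag{3.5}$$

Next, we claim that $R_{ji}(y')\subseteq W$ for every location $y'\in L$. Let $y'\in G_u$ with $u\in U$, and let $x\in R_{ji}(y')\setminus L$. The subtree $R_{ij}(x)$ contains both $x\notin G_u$ and $y'\in G_u$, so it contains $u$. Hence $x\in R_{ji}(u)\subseteq B$, which proves the claim.

Finally, choose $Y^*\in\mathcal X_j$ compatible with $X^*$. By the claim, every facility of $Y^*$ in $L$ has its partner in $W$. Using (3.3) for $j$, then (3.5) and (3.4), we obtain
$$X^*(W)\ge Y^*(L)\ge X_j(L)\ge 1+X_i(B)+X_i(L\setminus B)=1+X_i(W).\qquad\square$$

If the algorithm reaches Line A10, all targets are met. Moreover, $\mu_{ij}$ and $\mu_{ji}$ are injections defined on all of $X_i$ and $X_j$, so they are bijections. The facilities added at the root can be matched to each other, and the result is a plan. Conversely, a plan is a closed system of one-member families.

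There are at most $m=\sum_i|\mathcal K_i|+2p|E|$ requests. Assume that, for each target and range, membership can be tested and the top found in $O(|V|)$ operations, as is the case for (3.2). Recording the possible partners of a new facility costs $O(p|V|)$ per issued request. A search for an augmenting path then costs $O(p^2)$. Keeping the requests in a priority queue, we obtain the following.

**Theorem 3.1** *A plan exists if and only if a closed system exists. Under the above assumption on access to the subtrees, a plan can be found, or shown not to exist, in $O(m(p|V|+\log m))$ operations.* $\square$

We now optimize $\lambda$, allowing several stages. An *explicit scenario tree* is a rooted tree $H$ given in the input. Its root represents the initial decision. Every other node $s$ carries a scenario, and its configuration must be reachable from that of its parent within time $\beta^s$ under $c^s$. The objective is the maximum of $f(X_s,D^s)-o^s$ over these nodes. The two-stage problem is the case of a star. Targets and ranges are defined as in (3.2).

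For rational $\lambda$, the algorithm uses numbers of polynomial size. Indeed, a facility lies at a vertex, or at the top of a target, or its coordinate on an edge is an affine function of the coordinate of an earlier facility. The coefficients have polynomial size, and a chain of such dependences has length at most $p|J|$.

The least feasible value $\lambda^*$ exists by compactness. In an optimal plan, fix the edge containing each facility, the facility serving each vertex, and all bijections. In the vertex version, fix the locations as well. The remaining conditions are linear inequalities in $\lambda$ and the coordinates, with coefficients of polynomial size. Thus $\lambda^*$ is the value of a linear program, and its denominator has a computable bound of polynomial size. Bisection followed by continued fractions [16] finds $\lambda^*$ with polynomially many tests. The values $o^s$ for $(\mathrm{ARO})_D$ are found beforehand in the same way, using a single situation. This argument applies to any graph $H$.

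**Theorem 3.2** *With listed scenarios and limited relocation, $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ for the $p$-center problem on a tree can be solved in polynomial time. The same holds for minimizing the worst single-period cost or regret on an explicit scenario tree.* $\square$

### 3.3. Repeated adjustment

Let $H=(S,E)$ be an undirected graph on the scenarios. Each edge $e\in E$ has travel times $c^e$ and a limit $\beta^e$, which apply to a change of scenario along $e$ in either direction. We call such changes *reversible*. For example, any scenario may follow any other, with one common travel limit.

An adversary reveals an infinite walk $s_1,s_2,\ldots$ in $H$, starting anywhere. After seeing $s_k$, a *policy* chooses a configuration $X^k$, which may depend on the whole history. For $k\ge2$, it must be reachable from $X^{k-1}$ within the limit of the edge just traversed. The value of the policy is the supremum of $f(X^k,D^{s_k})-o^{s_k}$ over all walks and all $k$. The policy is *memoryless* if $X^k$ depends only on $s_k$.

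**Theorem 3.3** *For reversible scenario changes with limited relocation on a tree, a memoryless optimal policy exists and can be found in polynomial time, under both criteria.*

**Proof.** Take a policy of value $\lambda$. Define the targets by (3.2), and the ranges by $c^e$ and $\beta^e$. Let $\mathcal X_s$ be the family of configurations that the policy uses after histories ending in $s$. It is nonempty. Every such history can be continued to any neighbor of $s$, so these families form a closed system. By Theorem 3.1 there is a plan, and a plan is a memoryless policy of value at most $\lambda$. The least $\lambda$ admitting a plan is computed as in Section 3.2. $\square$

In *eternal distance-$k$ domination*, guards stand on the vertices of a graph, possibly several on one vertex. In each round an attacker names a vertex. Every guard then travels at most $k$ edges, and some guard must end at the named vertex. The problem is to find the least number of guards that can respond forever.

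A connected graph is *dually chordal* if it has a spanning tree in which every ball of the graph induces a subtree. Such a tree can be found in polynomial time, and strongly chordal graphs are dually chordal [4].

**Corollary 3.1** *Eternal distance-$k$ domination, with guards allowed to share vertices, is solvable in polynomial time on dually chordal graphs, even when $k$ is part of the input.*

**Proof.** Use the vertex version on the spanning tree. Let $H$ be the complete graph on $V$, let situation $v$ have the single target $\{v\}$, and let the ranges be the balls of radius $k$ in the given graph. A winning strategy yields a closed system as above. A plan yields a winning strategy: start from any of its configurations, and move to $X_v$ when $v$ is attacked. Apply Theorem 3.1 for $p=1,\ldots,|V|$. $\square$

Without reversibility, the problem is hard when the scenario tree is given only implicitly.

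**Proposition 3.1** *Suppose that in each of $h$ periods one of two scenarios listed for that period occurs, each with its own travel times. It is coNP-hard to decide whether service cost zero can be maintained under limited relocation, even on a star.*

**Proof.** Take a CNF formula with $h$ variables and $n\ge2$ clauses. The leaves are the clauses, all service lengths and limits are 1, and $p=n-1$. The scenarios of period $k$ are the two literals of variable $k$. A clause containing the literal has weight 1, and its edge has travel time 1. All other weights are 0, and all other travel times are $h+1$.

If the formula is unsatisfiable, start at the center and send a facility to each leaf when its weight first becomes positive. At most $n-1$ facilities are used. Otherwise, let the adversary follow a satisfying assignment. Each leaf must be occupied in the last period in which its weight is positive, and that facility cannot reach the center afterwards. This requires $n$ facilities. $\square$

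### 3.4. Interval data

This section concerns the two-stage problem in the vertex version. The data $d$, $c$ and $\beta$ are known. For integer bounds $0\le w^-\le w^+$ and an integer $0\le\Gamma\le|V|$, the scenarios are
$$S=\bigl\{w\in\mathbb R^V\ \big|\ w^-\le w\le w^+,\ \ |\{v\mid w(v)>w^-(v)\}|\le\Gamma\bigr\}.$$
The choice $\Gamma=|V|$ is the interval data case, and smaller values give a budget in the sense of Bertsimas and Sim [3]. Since the scenarios cannot be listed, we need a short certificate that a configuration cannot be adjusted. The next lemma provides it. Its proof uses the shrinking idea of Rado's proof of Hall's theorem.

**Lemma 3.3** *Let $R_1,\ldots,R_p$ be subtrees, and let $\mathcal K$ be a finite family of subtrees. For a family $\mathcal A$, let $n(\mathcal A)$ be the number of indices $i$ such that $R_i$ meets a member of $\mathcal A$. There are vertices $y_i\in R_i$ that together meet every member of $\mathcal K$ if and only if $n(\mathcal A)\ge|\mathcal A|$ for every pairwise disjoint subfamily $\mathcal A\subseteq\mathcal K$.*

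**Proof.** Necessity is clear. For sufficiency, use induction on $\sum_{K\in\mathcal K}|K|$. If all members are single vertices, the statement is Hall's theorem.

Otherwise, take an edge $e$ inside some $K\in\mathcal K$. Deleting $e$ splits $V$ into $V'$ and $V''$, and $K$ into $K'\subseteq V'$ and $K''\subseteq V''$. It suffices to show that the condition survives the replacement of $K$ by one of $K'$ and $K''$.

Suppose that both replacements fail. Then there are pairwise disjoint families $\mathcal A\ni K'$ and $\mathcal B\ni K''$, with all other members in $\mathcal K$, such that $n(\mathcal A)<|\mathcal A|$ and $n(\mathcal B)<|\mathcal B|$. No member of either family contains both ends of $e$. We may thus write
$$\mathcal A=\{K'\}\cup\mathcal A'\cup\mathcal A'',\qquad \mathcal B=\{K''\}\cup\mathcal B'\cup\mathcal B'',$$
where the primes indicate the side of $e$ on which the members lie. The families
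$$\mathcal C=\{K\}\cup\mathcal A'\cup\mathcal B'',\qquad \mathcal D=\mathcal B'\cup\mathcal A''$$
are each pairwise disjoint and contained in $\mathcal K$.

A subtree $R_i\subseteq V'$ meets $\mathcal C$ exactly when it meets $\mathcal A$, and meets $\mathcal D$ exactly when it meets $\mathcal B$. For $R_i\subseteq V''$, the same holds with $\mathcal A$ and $\mathcal B$ interchanged. Every other $R_i$ contains both ends of $e$, and so meets both $\mathcal A$ and $\mathcal B$. Therefore
$$n(\mathcal C)+n(\mathcal D)\le n(\mathcal A)+n(\mathcal B)\le|\mathcal A|+|\mathcal B|-2=|\mathcal C|+|\mathcal D|-1,$$
which contradicts the condition for $\mathcal K$. $\square$

For $U\subseteq V$, let $N(U)$ be the set of vertices within travel time $\beta$ of $U$. If $U$ is a subtree, so is $N(U)$.

**Lemma 3.4** *Given a configuration $X$ and a rational $\lambda\ge0$, one can in polynomial time either verify that $Z(X)\le\lambda$, or find a subtree $W$ and an integer $k>X(W)$ such that $X^*(W)\ge k$ whenever $Z(X^*)\le\lambda$.*

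**Proof.** We first treat $(\mathrm{ARO})_D$. For $r\ge0$, put $K(v,\omega)=\{y\mid\omega\, d(v,y)\le r+\lambda\}$. A *witness* consists of $r\ge0$, a scenario $w$, a configuration $Q$ with $f(Q,w)\le r$, and a set $I\subseteq V$ such that

- the subtrees $K(v,w(v))$, $v\in I$, are pairwise disjoint, and
- their union $U$ satisfies $X(N(U))<|I|$.

By Lemma 3.3, applied to the ranges of the facilities of $X$, a witness exists exactly when $Z(X)>\lambda$.

Given a witness, each set $N(K(v,w(v)))$ with $v\in I$ lies in one component of $N(U)$. Some component $W$ contains $k>X(W)$ of these sets. Any $X^*$ with $Z(X^*)\le\lambda$ can send distinct facilities to the corresponding $k$ subtrees, so $X^*(W)\ge k$. It remains to search for a witness.

*Discretization.* In a witness, increase each weight with $w(v)>w^-(v)$ to $\min\{w^+(v),r/d(v,Q)\}$, or to $w^+(v)$ if $v\in Q$. The subtrees can only shrink, so the result is again a witness. We may therefore take $w(v)$ from the *candidates*
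$$w^-(v),\qquad w^+(v),\qquad r/d(v,q)\quad(q\ne v).$$
Each candidate is an affine function of $r$. Once $Q$, $I$ and a candidate for each vertex are fixed, the conditions on a witness depend only on the signs of
$$r,\qquad\omega-w^\pm(v),\qquad \omega\, d(v,y)-r,\qquad \omega\, d(v,y)-r-\lambda,$$
where $v,y\in V$ and $\omega$ is a candidate for $v$. These are $O(|V|^3)$ affine functions of $r$. It suffices to try the nonnegative zeros of the nonconstant ones, one value between consecutive zeros, and one value beyond the last.

*Dynamic programming.* Fix $r$. Give each vertex $y$ a label $(\omega_y,q_y,\kappa_y,t_y)$, subject to the following conditions.

1. $\omega_y$ is a candidate for $y$ in $[w^-(y),w^+(y)]$, $q_y\in V$, and $\omega_yd(y,q_y)\le r$.
2. $\kappa_y$ is either empty or a pair $(v,\omega)$, where $\omega$ is a candidate for $v$ and $y\in K(v,\omega)$. In the latter case, every neighbor of $y$ in $K(v,\omega)$ carries the same pair, and $\omega=\omega_y$ if $v=y$.
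3. $t_y\in\{c(y,u)\mid u\in V\}$, and $t_y=0$ if $\kappa_y$ is nonempty. On every edge, $|t_y-t_{y'}|\le c(y,y')$.
4. At most $p-1$ edges have $q_y\ne q_{y'}$, and at most $\Gamma$ vertices have $\omega_y>w^-(y)$.

Put $I=\{y\mid\kappa_y=(y,\omega_y)\}$. The *score* of the labeling is $|I|-X(\{y\mid t_y\le\beta\})$.

A labeling of positive score gives a witness. Conditions 1 and 4 supply $w$ and $Q$. By Condition 2, the vertices carrying a given pair $(v,\omega)$ form all of $K(v,\omega)$, so the subtrees indexed by $I$ are disjoint. Condition 3 gives $t_y\le c(y,U)$, and hence $N(U)\subseteq\{y\mid t_y\le\beta\}$.

Conversely, a witness with candidate weights gives a labeling of positive score. Take $\omega_y=w(y)$ and $t_y=c(y,U)$, and let $\kappa_y$ record the chosen subtree containing $y$, if any. Let $q_y$ be the member of $Q$ nearest to $y$, with ties broken by a fixed order. The vertices with a common $q_y$ form a subtree, so Condition 4 holds.

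Each vertex has $O(|V|^5)$ labels. Conditions 1–3 involve single vertices and edges, while the score and the two counts in Condition 4 are additive. For each vertex $y$, each label of $y$ and each pair of counts, we store the best score on $G_y$. Merging the children one at a time computes these values in polynomial time.

For $(\mathrm{ARO})_A$, take $r=0$, use only the candidates $w^\pm(v)$, and omit $Q$, the labels $q_y$ and the conditions involving them. $\square$

To test a value $\lambda$, place all $p$ facilities at the root and repeat the following steps.

1. Apply Lemma 3.4. If $Z(X)\le\lambda$, return $X$. Otherwise let $z=\operatorname{top}(W)$.
2. If no proper ancestor of $z$ is occupied, report that $\lambda$ is infeasible.
3. Move one facility to $z$ from its nearest occupied proper ancestor $a$.

Suppose that $Z(X^*)\le\lambda$. We claim that $X\preceq X^*$ throughout, which is true initially. The procedure cannot stop in Step 2, since Lemma 3.1 with $L=V$ would give $p<p$. Step 3 changes $X(L)$ only for lower sets containing $z$ but not $a$. For these, Lemma 3.1 gives $X(L)<X^*(L)$ before the move, so the claim is preserved. Each repetition increases the total depth of the facilities. The test is therefore correct and ends after at most $p|V|$ repetitions.

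**Theorem 3.4** *For interval weights with any budget $\Gamma$, known lengths and travel times, and facilities at vertices, the two-stage problems $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ for the $p$-center problem on a tree with limited relocation can be solved in polynomial time.*

**Proof.** Consider any $X$ and a worst scenario for it. Fix the set of vertices whose weights may exceed $w^-$, an optimal configuration $Q$ for this scenario, and, for each $Y$ reachable from $X$, a vertex $v_Y$ attaining the service cost of $Y$. Then $Z(X)$ is the maximum of $\lambda$ subject to the bounds on $w$ and
$$w(v)d(v,Q)\le r\quad(v\in V),\qquad w(v_Y)d(v_Y,Y)\ge r+\lambda\quad\text{for all reachable }Y.$$
For $(\mathrm{ARO})_A$, the first group of constraints is replaced by $r=0$.

This linear program has $|V|+2$ variables and integer coefficients of polynomial size. Hence all values $Z(X)$ have denominators at most a computable number $\Delta$ of polynomial size, and distinct values differ by at least $\Delta^{-2}$. Bisection with the above test, to a precision better than $\Delta^{-2}$, returns an optimal configuration. $\square$

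### 3.5. Exchange cost equal to the relocation time

We return to two stages and listed scenarios, and now let $C^s(X,Y)=\tau^s(X,Y)$. For $p=1$, this is the exchange cost used in [18].

**Theorem 3.5** *With listed scenarios and $C^s=\tau^s$, both $(\mathrm{ARO})_A$ and $(\mathrm{ARO})_D$ for the $p$-center problem on a tree have a polynomial time 2-approximation algorithm. For every fixed $\varepsilon>0$, approximation within $2-\varepsilon$ is NP-hard, even on a star.*

**Proof.** Replace every $\beta^s$ in (3.2) by $\lambda$. The constraints in the argument preceding Theorem 3.2 remain linear, so the least $\lambda^*$ admitting a plan is computable in polynomial time. Both $f(Y,D^s)-o^s$ and $\tau^s(X,Y)$ are nonnegative, and therefore $\lambda^*\le\min_XZ(X)$. The configuration at the center of the plan has value at most $2\lambda^*$.

For hardness, we reduce from the question whether a graph $F$ has a vertex cover of size $p$, where $2\le p\le|V(F)|$. Let $G$ be a star with leaf set $V(F)$, and let $M>2$ be an integer. Orient the edges of $F$ arbitrarily. Each edge $(u,v)$ gives the following scenario, with weight zero at the center.

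| leaf | weight | length of its edge | travel time of its edge |
|---|---|---|---|
| $u$ | $M$ | $M$ | $M$ |
| $v$ | $1$ | $M$ | $M^2$ |
| any other | $0$ | $1$ | $1$ |

Since $p\ge2$, every $o^s$ is zero, and the two criteria coincide.

Let $X$ be a vertex cover consisting of $p$ distinct leaves, and consider scenario $(u,v)$. If $X$ contains both $u$ and $v$, the cost is zero. Otherwise $X$ contains one of them and a third leaf. If $u\in X$, moving nothing costs $M+1$. If $v\in X$, moving the facility from the third leaf to $u$ costs $M+1$. Thus $Z(X)\le M+1$.

If there is no such cover, then for every $X$ there is a scenario $(u,v)$ such that the edges to $u$ and $v$ hold no facility, except possibly at the center. Consider a response $Y$ of total cost less than $2M$. Some facility of $Y$ is within distance 2 of $u$, so $\tau^s(X,Y)\ge M-2$. No facility has covered more than a fraction $2/M$ of the edge to $v$, so $f(Y,D^s)\ge M-2$. Hence $Z(X)\ge2M-4$. For large $M$, the ratio $(2M-4)/(M+1)$ exceeds $2-\varepsilon$. $\square$

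## 4. Conclusion

Under limited relocation, adjustable robust center location on a tree is polynomially solvable for any number of facilities and listed scenarios. This remains true for explicit scenario trees and for endless reversible changes. The reason is Lemma 3.2: whenever the greedy algorithm opens a facility, every feasible policy must also have one more facility in that part of the tree. Proposition 3.1 and Theorem 3.5 show that exact solvability is lost, unless P = NP, for implicitly given irreversible changes and for additive relocation time.

Our algorithm for interval weights requires two stages and facilities at vertices, and its running time is a polynomial of high degree. Removing these restrictions and finding a faster algorithm remain open.
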